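\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}

\title{On Maximum Likelihood for the Beta Normal Distribution:\\
Consistency Fails Exactly at the Normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large-sample behavior of the global maximum likelihood
estimator for a random sample from the beta normal distribution, with all four
parameters unknown. The model is identifiable, its Fisher information is
nonsingular, and the likelihood of a nonconstant sample is bounded. The
estimator is strongly consistent and efficient at every non-normal member of
the family, but it is inconsistent at the normal distribution. There, with
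limiting probability exactly $1/4$, both shape estimates grow like $\sqrt n$.
Two further failures have positive limiting probability: one shape estimate
grows like $n$ and the logarithm of the other like $\sqrt n$, or no maximizer
exists. The likelihood ratio statistic for normality is not asymptotically
$\chi^2_2$, and we find its limit. A bound $M_n\to\infty$ on the smaller shape
parameter restores consistency if and only if $M_n=o(\sqrt n)$. Consistency at
non-normal members, up to identifiability, is proved for all beta-generated
location-scale families whose parent satisfies a smoothness and tail condition.
\end{abstract}

\begin{center}
\small\textbf{Keywords}\\[2pt]
Beta normal distribution, beta-generated family, maximum likelihood,
inconsistency, likelihood ratio test.
\end{center}

\section{Introduction}

The beta-generated location-scale family with parent distribution function $G$
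has density
\begin{equation}\label{pdf}
f_\theta(x)=\frac{G(z)^{\alpha-1}\,[1-G(z)]^{\beta-1}\,G'(z)}
{\sigma\,\mathrm B(\alpha,\beta)},\qquad z=\frac{x-\mu}{\sigma},
\end{equation}
where $\theta=(\alpha,\beta,\mu,\sigma)$ ranges over
$\Theta=(0,\infty)^2\times\R\times(0,\infty)$ \cite{ELF,Jones}. The choice
$G=\Phi$, with density $\phi$, gives the beta normal (BN) distribution of
Eugene, Lee and Famoye \cite{ELF}. It is normal for $\alpha=\beta=1$, and it
is the law of a normal order statistic for integer $\alpha$ and $\beta$.

Famoye, Lee and Eugene \cite{FLE} proposed the BN distribution for bimodal
data. R\^ego, Cintra and Cordeiro \cite{RCC} studied how $\alpha$ and $\beta$
govern its modes, hazard rate, skewness and kurtosis. To apply such results one
must recover the parameters from data. The usual method, for this family and
its extensions \cite{ELF,FLE,CRCN}, is to maximize
$\ell_n(\theta)=\sum_{i=1}^n\log f_\theta(X_i)$. We know of no proof that the
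maximum likelihood estimator (MLE) exists or is consistent. Wald's theorem
\cite{Wald} does not apply, because $f_\theta$ need not tend to zero as
$\theta$ leaves compact sets.

We settle this question for the BN distribution. Throughout, the observations
are independent with density $f_{\theta_0}$, and an MLE is a global maximizer
of $\ell_n$ on $\Theta$. The usual asymptotic theory holds whenever
$(\alpha_0,\beta_0)\ne(1,1)$. It fails at the normal distribution, although
this is an identifiable interior point with nonsingular information. The cause
is that the family approaches the normal a second time, as
$\alpha,\beta\to\infty$, and does so along different score directions. For
large $n$, more than a quarter of normal samples are fitted better by this
distant part of the family. We find which samples these are and what the MLE
does on them.

Inconsistent MLEs in models built for the purpose are classical
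\cite{Bahadur,Ferguson,LeCam}; see \cite{Ritov} for a recent example with
mixtures. Here the model is a smooth four-parameter family in common use. The
failure also differs from the exact parameter redundancies known for other
generated families \cite{Teixeira}. The closest work in method is that of
Prentice \cite{Prentice}, who reparametrized the log $F$ family, which is
\eqref{pdf} with a logistic parent, so that its normal and log-gamma limits
become boundary points. Section~4 adapts his idea. Such limits are the embedded
models of Cheng and Iles \cite{ChengIles}. Our first-order analysis uses the
tangent cone method of Chernoff \cite{Chernoff}, and unions of tangent spaces
at self-intersections appear in Drton \cite{Drton}. Their limit theorems assume
a consistent MLE. Moreover, the tangent cone does not decide whether the MLE
exists: for that we need terms of order $n^{-3/2}$ in $\ell_n$.

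Section~2 proves consistency at non-normal members for a class of parents, and
Section~3 treats the BN information matrix. Section~4 describes the BN family
for large shape parameters. Section~5 contains the main result,
Theorem~\ref{main}. Sections~6 and~7 apply it to the likelihood ratio test and
to restricted estimation. The letters $c$ and $C$ denote positive constants
that may change from line to line.

\section{Consistency}

Let $L=\log\{G/(1-G)\}$. In this section the parent may be any $G$ with the
following property.
\begin{itemize}
\item[(P)] $L\in C^2(\R)$, $L'>0$, and for some $r\ge0$ we have
$L'(z)/|z|^r\to c_\pm\in(0,\infty)$ as $z\to\pm\infty$ and
$\int_{-z}^z|L''|=O(z^r)$ as $z\to\infty$.
\end{itemize}
The normal parent satisfies (P) with $r=1$, and the logistic and hyperbolic
secant parents with $r=0$. So does the parent with density proportional to
$\exp(-|z|^{1+r})$, for each fixed $r>0$.

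If $X$ has density \eqref{pdf} and $Z=(X-\mu)/\sigma$, then $Y=L(Z)$ has the
log-concave density
\[
g(y)=\frac{e^{\alpha y}}{\mathrm B(\alpha,\beta)(1+e^y)^{\alpha+\beta}}.
\]
This is the law of $\log\Gamma_\alpha-\log\Gamma_\beta$, for independent gamma
variables of the indicated shapes. In particular, $f_\theta$ is positive and
$C^1$, and $\log f_\theta(x)=O(|x|^{1+r})$ as $|x|\to\infty$.

\subsection{Boundedness of the Likelihood}

Given $y_0\in\R$ and $\tau>0$, define $m$, $s>0$ and an increasing map $A$ by
\begin{equation}\label{Adef}
L(m)=y_0,\qquad s(1+|m|+s)^r=\tau,\qquad A(t)=\frac{L(m+st)-y_0}{\tau}.
\end{equation}
Since $L'(z)\asymp(1+|z|)^r$, we have
$|L(m+h)-L(m)|\asymp|h|(1+|m|+|h|)^r$. Hence, with constants depending only on
$G$, and for $j\ge1$,
\begin{equation}\label{Abounds}
|A(t)|\ge c\min(|t|,|t|^{1+r}),\qquad A'(t)\le C(1+|t|)^r,\qquad
\int_{-j}^{j}|A''|\le Cj^r .
\end{equation}

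\begin{proposition}\label{envelope}
Under (P), there are $c,C>0$ such that every $f_\theta$ has the form
$s^{-1}\bar f((x-m)/s)$ with $\bar f(t)\le Ce^{-c|t|}$ and
$\int|\bar f'|\le C$. Consequently, $\ell_n$ is bounded above on $\Theta$
unless all the observations are equal.
\end{proposition}

\begin{proof}
We may take $\mu=0$ and $\sigma=1$. Let $y_0$ be the mode of $g$, let
$\tau=1/g(y_0)$, and put $g_0(y)=\tau g(y_0+\tau y)$. If
$g_0(y)=e^{-\lambda}$ with $y\neq0$, log-concavity gives
$1\ge|y|(1-e^{-\lambda})/\lambda\ge|y|/(1+\lambda)$. Thus
$g_0(y)\le e^{1-|y|}$, an inequality of Devroye \cite{Devroye}.

With the notation \eqref{Adef}, $\bar f=A'\cdot(g_0\circ A)$. The factor
$g_0\circ A$ is monotone on each half-line and is at most $Ce^{-c|t|}$. By
\eqref{Abounds}, the supremum and the variation of $\bar f$ on
$j-1\le|t|\le j$ are at most $Cj^re^{-cj}$. This proves both bounds on
$\bar f$. It follows that
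\begin{equation}\label{bounded}
\frac{\ell_n(\theta)}n\le\log C-\log s-\frac{c\,d_n}{s},\qquad
d_n=\min_{m}\frac1n\sum_{i=1}^n|X_i-m| ,
\end{equation}
and the right side is bounded above in $s$ when $d_n>0$.
\end{proof}

Write $H^2(f,f_0)=\int(\sqrt f-\sqrt{f_0})^2$ and
$\mathcal N_n=\{\theta\in\Theta:\ell_n(\theta)\ge\ell_n(\theta_0)\}$. A crude
rate for the fitted density will be enough.

\begin{proposition}\label{hellinger}
Under (P), $\sup_{\theta\in\mathcal N_n}H(f_\theta,f_{\theta_0})=O(n^{-1/16})$
almost surely.
\end{proposition}

\begin{proof}
Put $f_0=f_{\theta_0}$. By the laws of the iterated logarithm, both
$\ell_n(\theta_0)/n-\int f_0\log f_0$ and the Kolmogorov distance between the
empirical and true distributions are $O(n^{-3/8})$ almost surely. Also
$d_n\ge n^{-1}\sum_{i\le n/2}|X_{2i}-X_{2i-1}|$, so $\liminf d_n>0$. By
\eqref{bounded}, $s$ is eventually bounded away from zero on $\mathcal N_n$.

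Let $\varepsilon=n^{-1/4}$. For $\theta\in\mathcal N_n$, the function
$\log(\varepsilon+f_\theta)$ then has total variation at most $C/\varepsilon$,
and its sample mean is at least $\ell_n(\theta_0)/n$. Integration by parts
gives the first inequality in
\[
-O(n^{-1/8})\le\int f_0\log\frac{\varepsilon+f_\theta}{f_0}
\le2\int\sqrt{f_0(\varepsilon+f_\theta)}-2
\le-H^2(f_\theta,f_0)+2\sqrt\varepsilon\int\sqrt{f_0}.
\]
The claim follows.
\end{proof}

\subsection{Limiting Distributions}

To pass from densities to parameters, we must know which members of the family
can be approached by a divergent sequence of parameters.

\begin{proposition}\label{escape}
Assume (P). Suppose that $(\theta_k)$ has no subsequence converging in
$\Theta$, and that the laws $f_{\theta_k}$ converge weakly to $f_{\theta_0}$.
Then $\min(\alpha_k,\beta_k)\to\infty$ and $f_{\theta_0}$ is a normal density.
\end{proposition}

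\begin{proof}
We drop the index $k$ and pass to subsequences freely. Thus $(\alpha,\beta)$
converges in $[0,\infty]^2$. Since reflection preserves (P), we may assume
$\beta\le\alpha$. By the convergence of types theorem, any nondegenerate limit
of increasing affine images of $Z$ equals $f_{\theta_0}$ up to location and
scale. The same theorem excludes a limit of $(\alpha,\beta)$ in
$(0,\infty)^2$, since $(\mu,\sigma)$ would then converge in
$\R\times(0,\infty)$.

Suppose that $\beta\to0$ and $\beta/\alpha\to\lambda\in[0,1]$. Since
$-\beta\log\Gamma_\beta$ is asymptotically standard exponential,
$\beta\{Y-\log(1+\alpha)\}$ converges in law to $E-\lambda E'$, where $E$ and
$E'$ are independent standard exponentials. If $\lambda=0$, use \eqref{Adef}
with $y_0=\log(1+\alpha)$ and $\tau=1/\beta$. Then $A((Z-m)/s)$ converges in
law to $E$. By \eqref{Abounds}, $(Z-m)/s$ is tight, and its limit laws have
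unbounded support contained in $[0,\infty)$. If $\lambda>0$, then
$\alpha\to0$, and
\[
\beta L\big(\beta^{-1/(1+r)}t\big)\to\frac{c_\pm\,t|t|^r}{1+r}
\qquad(\pm t\ge0)
\]
locally uniformly. So $\beta^{1/(1+r)}Z$ has a limit density that vanishes at
the origin if $r>0$, and has a jump or a corner there if $r=0$. All these cases
are impossible, because $f_{\theta_0}$ is positive and $C^1$.

Suppose that $\alpha\to\infty$ and $\beta\to b\in(0,\infty)$. For
$m=L^{-1}(\log\alpha)\to\infty$, condition (P) gives
$L(m+t/L'(m))-L(m)\to t$ locally uniformly. Hence $L'(m)(Z-m)$ converges in law
to $-\log\Gamma_b$. This law has a doubly exponential tail, which
$f_{\theta_0}$ does not have.

Only $\beta\to\infty$ remains. Then
$\{Y-\log(\alpha/\beta)\}/\sqrt{1/\alpha+1/\beta}$ is asymptotically standard
normal. Since $\log L'$ is uniformly continuous and bounded below, $Z$ is
asymptotically normal as well.
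\end{proof}

\begin{theorem}\label{consistent}
Assume (P), and suppose that $f_{\theta_0}$ is not a normal density. Then
$\Theta_0=\{\theta:f_\theta=f_{\theta_0}\}$ is compact. Almost surely, an MLE
exists for all large $n$, and the largest distance from an MLE to $\Theta_0$
tends to zero.
\end{theorem}

\begin{proof}
Compactness follows from Proposition~\ref{escape}. By
Propositions~\ref{hellinger} and~\ref{escape}, almost surely every subsequence
of points $\theta_n\in\mathcal N_n$ has a further subsequence converging to a
point of $\Theta_0$. So the closed set $\mathcal N_n$ eventually lies in any
given compact neighborhood of $\Theta_0$, and $\ell_n$ attains its maximum
there.
\end{proof}

\section{Fisher Information}

From now on $G=\Phi$. As $z=(x-\mu)/\sigma\to+\infty$, Mills' ratio gives
\[
\log f_\theta(x)=-\tfrac12\beta z^2+(1-\beta)\log z+O(1).
\]
The coefficients of $x^2$, $x$ and $\log x$ determine $\beta/\sigma^2$, $\mu$
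and $\beta$. The left tail determines $\alpha$. Hence the BN model is
identifiable, and $f_\theta$ is normal only when $\alpha=\beta=1$.

Up to additive constants and nonzero factors, the four scores are
$\log\Phi(z)$, $\log\Phi(-z)$, $\psi(z)$ and $z\psi(z)$, where
$\psi=\partial_z\log f_\theta=-\beta z+O(1/z)$ at $+\infty$. A linear
combination with coefficients $c_1,\dots,c_4$ equals
\[
-(\tfrac12c_2+\beta c_4)z^2-\beta c_3z-c_2\log z+O(1).
\]
If it is constant, then $c_2=c_3=c_4=0$, and so $c_1=0$. Thus the information
matrix $I(\theta)$ is nonsingular everywhere.

The first three derivatives of $\log f_\theta(x)$ in $\theta$ are bounded,
locally in $\theta$, by a polynomial in $|x|$. So the classical local theory
applies \cite[Section~6.5]{LC}. Let $\mathcal B$ be a small closed ball
centered at $\theta_0$. With probability tending to one, $\ell_n$ is strictly
concave on $\mathcal B$, and its maximizer $\tilde\theta_n$ on $\mathcal B$
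satisfies
\begin{equation}\label{cramer}
\sqrt n(\tilde\theta_n-\theta_0)=I^{-1}W_n+o_P(1),\qquad
2\{\ell_n(\tilde\theta_n)-\ell_n(\theta_0)\}=W_n^\top I^{-1}W_n+o_P(1),
\end{equation}
where $I=I(\theta_0)$ and $W_n=n^{-1/2}\nabla\ell_n(\theta_0)$. Together with
Theorem~\ref{consistent}, this proves the following result.

\begin{theorem}\label{efficient}
In the BN model with $(\alpha_0,\beta_0)\ne(1,1)$, an MLE $\hat\theta_n$ almost
surely exists for all large $n$ and converges to $\theta_0$. Moreover,
$\sqrt n(\hat\theta_n-\theta_0)$ converges in law to
$\mathrm N(0,I(\theta_0)^{-1})$.
\end{theorem}

It remains to treat normal samples. By equivariance, we take
$\theta_0=(1,1,0,1)$ until the end of Section~6. Let $h_j$ be the orthonormal
Hermite polynomials in $L^2(\phi)$, with positive leading coefficients. Let
$e_3$ be the normalized component of $\log\{\Phi/(1-\Phi)\}$ orthogonal to
$h_1$. Let $e_4$ be the normalized component of $\log\{\Phi(1-\Phi)\}$
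orthogonal to $1$ and $h_2$. Then $e_3$ is odd and $e_4$ is even. Put
\[
V_j=\frac1{\sqrt n}\sum_{i=1}^nh_j(X_i),\qquad
U_j=\frac1{\sqrt n}\sum_{i=1}^ne_j(X_i),\qquad
S_n=U_3^2+U_4^2,\qquad T_n=V_3^2+(V_4^+)^2,
\]
where $V_4^+=\max(V_4,0)$. Up to $o_P(1)$, $V_3$ and $V_4$ are the standardized
sample skewness and excess kurtosis. The functions $h_1,h_2,e_3,e_4$ form an
orthonormal basis of the scores at $\theta_0$, so \eqref{cramer} becomes
\begin{equation}\label{near}
2\{\ell_n(\tilde\theta_n)-\ell_n(\theta_0)\}=V_1^2+V_2^2+S_n+o_P(1).
\end{equation}
Because of their logarithmic tail terms, $\log\Phi$ and $\log(1-\Phi)$ are
linearly independent modulo polynomials. Hence $U_3$, $U_4$ and any finite set
of the $V_j$, $j\geq1$, have a \emph{nonsingular} joint Gaussian limit.

\section{Large Shape Parameters}

For $\alpha,\beta>1$, put $a=\alpha-1$ and $b=\beta-1$. From here on, $z$
denotes the parameter defined by $\Phi(z)=a/(a+b)$. We use the following
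functions of $z$:
\[
p=\Phi(z),\quad q=1-p,\quad d=p-q,\quad w=pq=\frac{1-d^2}4,\quad
\omega=\frac{\phi(z)}{w},\quad \xi=\frac z\omega,\quad \eta=\frac1{\omega^2}.
\]
Let $\delta=\sqrt{1/a+1/b}$. New coordinates $\vartheta=(m,s,\delta,z)$ are
given by
\begin{equation}\label{coords}
\alpha=1+\frac1{q\delta^2},\qquad\beta=1+\frac1{p\delta^2},\qquad
\sigma=\frac{s\omega}\delta,\qquad\mu=m-\frac{s\omega z}\delta .
\end{equation}
Set $t=(x-m)/s$ and $y=\delta t$. Then $(x-\mu)/\sigma=z+y/\omega$ and
$\Phi(z+y/\omega)=p+wD(y)$, where
$D(y)=\int_0^y\exp(-\xi u-\eta u^2/2)\,\dd u$. Substitution in \eqref{pdf}
gives the exact formula
\begin{equation}\label{exact}
\log f_\vartheta(x)=c_0(\delta,z)-\log s-\delta^{-2}K(y)-\xi y-\tfrac12\eta y^2,
\end{equation}
where $e^{c_0}=\delta\,p^{a+1}q^{b+1}/\mathrm B(a+1,b+1)$ and
\begin{equation}\label{Kdef}
K(y)=-\frac{\log(1+qD(y))}q-\frac{\log(1-pD(y))}p
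=\int_0^{D(y)}\frac{u}{1-ud-u^2w}\,\dd u .
\end{equation}
By Binet's formula for the remainder in Stirling's approximation,
\[
c_0=-\tfrac12\log2\pi+\log(1+w\delta^2)+R(w\delta^2)-R(p\delta^2)-R(q\delta^2),
\qquad R(x)=2\int_0^\infty\frac{\arctan(xu)}{e^{2\pi u}-1}\,\dd u .
\]

We regard $\Rb=[-\infty,\infty]$ as a compact smooth interval, with coordinate
$\zeta=z^{-2}$ near each end. For $z>0$,
\begin{equation}\label{xi}
\xi=p\int_0^\infty e^{-u-\zeta u^2/2}\,\dd u=1-\zeta+3\zeta^2+O(\zeta^3),
\qquad\eta=\zeta\xi^2,
\end{equation}
and $q$ vanishes with all its $\zeta$-derivatives at $\zeta=0$. So $p$, $\xi$
and $\eta$ are $C^\infty$ on $\Rb$, and $c_0$ is $C^\infty$ up to $\delta=0$.
The function $K$ is convex in $y$, because $\Phi$ is log-concave, and
$K(0)=K'(0)=0$, $K''(0)=1$. For some $y_1>0$ it is $C^\infty$ on
$[-y_1,y_1]\times\Rb$, with $K''\ge1/2$ there.

Thus \eqref{exact} extends to the compact set
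\[
\Omega=\{\vartheta:\ |m|\le\varepsilon_0,\ |s-1|\le\varepsilon_0,\
0\le\delta\le\varepsilon_0,\ z\in\Rb\},
\]
where $\varepsilon_0$ is a sufficiently small constant. At $\delta=0$ it gives
$\mathrm N(m,s^2)$. At $z=\pm\infty$ we have $K(y)=e^{\mp y}-1\pm y$, and for
$\delta>0$ it gives a log-gamma density of shape $1+\delta^{-2}$. The points
with $\delta>0$ and finite $z$ are identified with points of $\Theta$.
Convexity gives $\delta^{-2}K(\delta t)\ge|t|/4$ for $|t|\ge1$, so
\begin{equation}\label{tail}
f_\vartheta(x)\le Ce^{-c|x|}\qquad(\vartheta\in\Omega).
\end{equation}

\subsection{Skewness and Kurtosis Coefficients}

Let $k_j(z)=K^{(j)}(0)$. The derivatives of $D$ at zero of orders $1$ to $4$
are $1$, $-\xi$, $\xi^2-\eta$ and $3\xi\eta-\xi^3$. By \eqref{Kdef},
\[
K=\tfrac12D^2+\tfrac13dD^3+\tfrac14(d^2+w)D^4+\tfrac15(d^3+2dw)D^5+\cdots .
\]
The chain rule gives
\begin{align*}
k_3&=2d-3\xi,\\
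k_4&=6(d^2+w)-12d\xi+7\xi^2-4\eta,\\
k_5&=24(d^3+2dw)-60(d^2+w)\xi+50d\xi^2-20d\eta-15\xi^3+25\xi\eta .
\end{align*}
Define the even function
\[
\Delta(z)=k_3^2-k_4=2\left\{\frac{(z^2+2)w^2}{\phi(z)^2}-1+w\right\}.
\]
At the origin, $\omega^2=8/\pi$ and
\begin{equation}\label{origin}
k_3(0)=0,\qquad k_3'(0)=-\frac{3\pi-8}{\sqrt{8\pi}},\qquad
\Delta(0)=\frac{\pi-3}2 .
\end{equation}
As $z\to+\infty$, \eqref{xi} gives
\begin{equation}\label{infty}
k_3=-1+3\zeta+O(\zeta^2),\qquad k_5=-1+10\zeta+O(\zeta^2),\qquad
\Delta=6\zeta^2+O(\zeta^3).
\end{equation}
The factor $\pi-3$ also appears in \cite{RCC}, in the fourth derivative of the
density at the onset of bimodality. We need the signs of $k_3$ and $\Delta$ on
the whole line.

\begin{proposition}\label{signs}
The odd function $k_3$ is negative for $z>0$, and $\Delta(z)>0$ for all
$z\in\R$.
\end{proposition}

\begin{proof}
Let $z>0$, and note that $d'=2\phi$ and $w'=-d\phi$. We have
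$k_3=-3zF_1/\phi$, where $F_1=w-2d\phi/(3z)$. Further,
\[
F_1'=\frac{\phi F_2}{3z^2},\qquad F_2=d(2-z^2)-4z\phi,\qquad
F_2'=2z(z\phi-d).
\]
Since $d\ge2z\phi$ and $F_2(0)=0$, we get $F_2<0$. So $F_1$ decreases to its
limit $0$, and $k_3<0$.

Next, $\Delta$ has the sign of
$F=\frac12\log[(z^2+2)w^2/\{(1-w)\phi^2\}]$, and
\[
F'=\frac{z(z^2+3)}{z^2+2}-\frac{d\phi\,(2-w)}{2w(1-w)} .
\]
Suppose that $F(z)=0$ for some $z>0$. Put $u=z^2$ and $\chi=d^2/(1-d^2)$. The
equation $F(z)=0$ reads $3+7\chi+4\chi^2=\pi(1+u/2)e^u$. Hence
\[
3+7\chi+4\chi^2>3+\tfrac92u+3u^2+\tfrac54u^3+\tfrac38u^4 .
\]
For $\chi_0=\frac58u+\frac3{16}u^2$, we have
\[
3+7\chi_0+4\chi_0^2=3+\tfrac{35}8u+\tfrac{23}8u^2+\tfrac{15}{16}u^3
+\tfrac9{64}u^4 .
\]
Comparing coefficients shows that $\chi>\chi_0$.

At this zero, $\phi/w=\sqrt{(u+2)/(1-w)}$, so $F'=\sqrt{u+2}\,(Q_1-Q_2)$ with
\[
Q_1=\frac{z(u+3)}{(u+2)^{3/2}},\qquad Q_2=\frac{d(7+d^2)}{(3+d^2)^{3/2}} .
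\]
Both numbers lie in $(0,1)$, and
\[
\frac{Q_1^2}{1-Q_1^2}=\frac{u(u+3)^2}{3u+8}\le\frac98u+\frac13u^2
<\frac{49}{27}\chi_0<\chi\,\frac{(7+d^2)^2}{27+5d^2}=\frac{Q_2^2}{1-Q_2^2}.
\]
So $F'<0$ at every positive zero of $F$. But $F>0$ for large $z$ by
\eqref{infty}, so $F'\ge0$ at the largest zero. There is therefore no positive
zero, and \eqref{origin} covers $z=0$.
\end{proof}

Put
\[
\gamma=-\delta k_3(z),\qquad\kappa=\delta^2\Delta(z)\ge0,\qquad
\rho=|m|+|s-1|+|\gamma|+\kappa .
\]
To leading order, $\gamma$ is the skewness and $2\gamma^2+\kappa$ is the excess
kurtosis. The function $\Delta+k_3^2$ is continuous and positive on $\Rb$, and
$\xi/k_3$ is bounded by \eqref{origin}, \eqref{infty} and
Proposition~\ref{signs}. Hence
\begin{equation}\label{compare}
\delta^2\le C(\kappa+\gamma^2),\qquad|\xi\delta|\le C|\gamma| .
\end{equation}
Also, $-k_3/\sqrt\Delta$ maps $\R$ onto $\R$. So every pair $(\gamma,\kappa)$
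with $\kappa>0$ arises from some $(\delta,z)$.

\subsection{Likelihood Expansion}

Let $K_{13}$ be the Taylor polynomial of $K$ of degree $13$. Replacing $K$ by
$K_{13}$ in \eqref{exact} and subtracting $\log\phi(x)$ gives a polynomial
\[
\Pi_\vartheta(x)=v_0+\sum_{j=1}^{13}v_jh_j(x),
\]
whose coefficients are $C^\infty$ functions on $\Omega$. Write
$v=(v_1,\dots,v_{13})$, and similarly $h$ and $V$. The cubic and quartic terms
of $-\delta^{-2}K_{13}(\delta t)$ are $\gamma t^3/6$ and
$(\kappa-\gamma^2)t^4/24$. The higher coefficients are
$O(\delta^3)=O(\rho^{3/2})$. Thus $v_0=O(\rho)$ and
\begin{equation}\label{vexp}
v=\Big(m+\frac\gamma2-\xi\delta,\ \
\sqrt2\Big(s-1+\frac\kappa4-\frac{\eta\delta^2}2\Big),\ \
\frac\gamma{\sqrt6},\ \ \frac\kappa{\sqrt{24}},\ \ 0,\dots,0\Big)+O(\rho^{3/2}).
\end{equation}
By \eqref{compare}, it follows that $|v|\asymp\rho$ on $\Omega$. Let
$\Omega_n=\{\vartheta\in\Omega:\rho\le n^{-1/20}\}$.

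\begin{proposition}\label{expansion}
We have $H(f_\vartheta,\phi)\ge c\rho$ on $\Omega$. There are a polynomial
$\Psi(v)=\frac12|v|^2+O(|v|^3)$ and random variables $C_n=O_P(1)$ such that,
with probability tending to one, for all $\vartheta\in\Omega_n$,
\begin{gather}
\ell_n(\vartheta)-\ell_n(\theta_0)=\sqrt n\,\langle v,V\rangle-n\Psi(v)
+\mathcal E_n(\vartheta),\label{lexp}\\
|\mathcal E_n|\le C_n\,n\rho^6,\qquad
|\nabla\mathcal E_n|\le C_n\,n(\rho+\delta)^5 .\notag
\end{gather}
Near $z=\pm\infty$, the gradient is taken in $(m,s,\delta,\zeta)$.
\end{proposition}

\begin{proof}
For $|\delta t|\le y_1$, Taylor's formula gives
\begin{equation}\label{rem}
\log\{f_\vartheta(x)/\phi(x)\}-\Pi_\vartheta(x)
=\delta^{12}\,t^{14}\,\tilde K(\delta t,z)
\end{equation}
with $\tilde K$ smooth, and $\delta^{12}=O(\rho^6)$. Restricting the Hellinger
integral to $[-1,1]$, and using the equivalence of norms on polynomials of
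degree at most $13$, we get $H\ge c|v|-C\rho^6$. This proves the first claim.

We next use $\int f_\vartheta=1$. On $|x|\le\rho^{-1/30}$ we have
$|\delta t|\le y_1$, and both $\langle v,h(x)\rangle$ and \eqref{rem} are
bounded. Outside this interval, the integrals of $f_\vartheta$ and of any fixed
polynomial times $\phi$ are $O(\rho^6)$, by \eqref{tail}. Expanding the
exponential therefore gives
\[
e^{-v_0}=\sum_{i=0}^5\frac{\E\langle v,h(X_1)\rangle^i}{i!}+O(\rho^6).
\]
Taking logarithms, we obtain $v_0+\Psi(v)=O(\rho^6)$ for a polynomial $\Psi$ of
the stated form. The function $v_0+\Psi(v)$ is smooth on $\Omega$, and
$\rho\le C(|m|+|s-1|+\delta)$. So its derivatives in $(m,s,\delta)$ of order at
most five vanish at $(0,1,0,z)$ for every $z$. Its full gradient is therefore
$O((\rho+\delta)^5)$.

Finally, $\delta=O(n^{-1/40})$ on $\Omega_n$, and
$\max_i|X_i|=O_P(\sqrt{\log n})$. With probability tending to one, \eqref{rem}
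thus holds at every observation, throughout a neighborhood of $\Omega_n$ in
$\Omega$. Summing it and its gradient over the sample proves the result, with
$C_n=Cn^{-1}\sum_i(1+|X_i|)^{15}$.
\end{proof}

\section{Normal Samples}

We can now describe the MLE under normality. In the statement, $\sim$ means
that the ratio of the two sides tends to one in probability on the event
considered, uniformly over all MLEs.

\begin{theorem}\label{main}
Fit the BN model to a random sample from $\mathrm N(0,1)$. With probability
tending to one, the following statements hold.
\begin{itemize}
\item[(I)] If $S_n>T_n$, then $\tilde\theta_n$ is the unique MLE.
\item[(II)] If $T_n>S_n$ and $V_4>0$, then an MLE exists, and
\[
\hat\alpha\sim\hat\beta\sim\frac{(\pi-3)\sqrt n}{\sqrt{24}\,V_4},\qquad
\hat\sigma^2\sim\frac{4\hat\alpha}\pi,\qquad
\hat\mu\sim-\frac{2(\pi-3)}{3\pi-8}\,\frac{V_3}{V_4}.
\]
\item[(III)] If $T_n>S_n$, $V_4<0$ and $V_3V_5<0$, then an MLE exists, and
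\[
\min(\hat\alpha,\hat\beta)\sim\frac n{6V_3^2},\qquad
\log\max(\hat\alpha,\hat\beta)\sim\frac{\sqrt{30n}\,V_4}{V_3V_5},\qquad
\hat\mu\sim-\frac{\sqrt{20}\,nV_4}{V_3^2V_5}.
\]
\item[(IV)] If $T_n>S_n$, $V_4<0$ and $V_3V_5>0$, then no MLE exists. The
supremum of $\ell_n$ is the log-likelihood of a log-gamma density.
\end{itemize}
Each of the four events has positive limiting probability, and that of (II) is
exactly $1/4$. In particular, the MLE is inconsistent.
\end{theorem}

\begin{proof}
\emph{Step 1: localization.}
Suppose that $f_{\theta_k}\to\phi$ weakly and
$\min(\alpha_k,\beta_k)\to\infty$. Then $\delta_k\to0$. By \eqref{exact}, the
law of $(X-m_k)/s_k$ under $\theta_k$ tends to $\mathrm N(0,1)$, so
$(m_k,s_k)\to(0,1)$. Propositions~\ref{hellinger} and~\ref{escape}, with
identifiability, now show that $\mathcal N_n\subset\mathcal B\cup\Omega$ for
all large $n$, almost surely. Since $H\ge c\rho$ on $\Omega$, eventually
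\begin{equation}\label{local}
\mathcal N_n\subset\mathcal B\cup\Omega_n .
\end{equation}
Let $\hat\vartheta=(m,s,\delta,z)$ be any maximizer of $\ell_n$ on the compact
set $\Omega_n$. Every point of $\Omega_n$ is a limit of points of $\Theta$, so
$\sup_\Theta\ell_n=\max\{\ell_n(\tilde\theta_n),\ell_n(\hat\vartheta)\}$.

The vector $(U_3,U_4,V)$ has a nonsingular Gaussian limit. By tightness and a
subsequence argument, it is enough to consider a sequence of samples for which
\eqref{local} and \eqref{lexp} hold, $C_n$ is bounded, and the error in
\eqref{near} tends to zero. We may also assume that $(U_3,U_4,V)$ converges to
a point with $V_3V_4V_5\ne0$, and that $\lim S_n\ne\lim T_n$.

\emph{Step 2: first-order behavior.}
Since $|v|\asymp\rho$, \eqref{lexp} shows that
\begin{equation}\label{rate}
\rho=O(n^{-1/2})\quad\text{on}\quad
\{\vartheta\in\Omega_n:\ell_n(\vartheta)\ge\ell_n(\theta_0)\}.
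\end{equation}
This set contains $\hat\vartheta$, because $\phi$ is represented in $\Omega_n$.
When $\rho=O(n^{-1/2})$,
\[
2\{\ell_n(\vartheta)-\ell_n(\theta_0)\}=|V|^2-|\sqrt n\,v-V|^2+o(1).
\]
By \eqref{vexp}, all finite limits of $\sqrt n\,v$ lie in the cone
$\R^3\times[0,\infty)\times\{0\}^9$. Conversely, each point of this cone is
such a limit: first choose $(\gamma,\kappa)$ with $\kappa>0$, and then $m$ and
$s$. Therefore $\sqrt n\,v(\hat\vartheta)$ approaches the projection of $V$ on
the cone:
\begin{gather}
\sqrt n\,v(\hat\vartheta)=(V_1,V_2,V_3,V_4^+,0,\dots,0)+o(1),\label{proj}\\
2\{\ell_n(\hat\vartheta)-\ell_n(\theta_0)\}=V_1^2+V_2^2+T_n+o(1).\label{far}
\end{gather}
In particular, at $\hat\vartheta$,
\begin{equation}\label{gk}
\sqrt n\,\gamma=\sqrt6\,V_3+o(1),\qquad\sqrt n\,\kappa=\sqrt{24}\,V_4^++o(1),
\end{equation}
and $\delta>0$. Comparing \eqref{near} with \eqref{far} proves (I). If
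$T_n>S_n$, the MLEs are exactly those maximizers $\hat\vartheta$ for which $z$
is finite.

\emph{Step 3: the case $V_4>0$.}
By \eqref{gk}, $\kappa>0$, so $z$ is finite. Also
$k_3^2/\Delta=\gamma^2/\kappa\to0$, so $z\to0$ by Proposition~\ref{signs}. From
\eqref{origin} and \eqref{gk},
\[
\delta^{-2}=\frac\Delta\kappa\sim\frac{(\pi-3)\sqrt n}{2\sqrt{24}\,V_4},\qquad
\frac{\omega z}\delta\sim\frac8{3\pi-8}\,\frac\gamma{\delta^2}
\sim\frac{2(\pi-3)}{3\pi-8}\,\frac{V_3}{V_4}.
\]
Now \eqref{coords} gives (II).

\emph{Step 4: if $V_4<0$, then $|z|\to\infty$.}
Reflecting the data interchanges $\alpha$ and $\beta$, and changes the signs of
$\mu$, $V_3$ and $V_5$. So we may assume $V_3>0$. Then $z>0$ and
$\rho\asymp\gamma\asymp n^{-1/2}$. Since $\gamma\le C\delta$, and by
\eqref{compare} and \eqref{gk}, we have $c/n\le\delta^2=o(n^{-1/2})$. By
\eqref{proj}, at points within $o(n^{-1/2})$ of $v(\hat\vartheta)$,
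\begin{equation}\label{grad}
\nabla_v\big\{\sqrt n\langle v,V\rangle-n\Psi(v)\big\}
=\sqrt n\,\big\{(0,0,0,V_4,V_5,\dots,V_{13})+o(1)\big\}.
\end{equation}

We compare $\hat\vartheta$ with the log-gamma point
$\vartheta^*=(m+\gamma-\xi\delta,\,s,\,\gamma,\,+\infty)\in\Omega_n$. Up to
$O(\rho^2+\delta^2)=O(\delta^2)$, the terms of degrees one to three in both
$\Pi_{\hat\vartheta}$ and $\Pi_{\vartheta^*}$ are
\[
(m-\xi\delta)x+(s-1)x^2+\gamma x^3/6 .
\]
Up to $o(\delta^2)$, their coefficients of $x^4$ are $(\kappa-\gamma^2)/24$ and
$-\gamma^2/24$, and their higher coefficients vanish. Hence
$v_j(\hat\vartheta)-v_j(\vartheta^*)$ is $O(\delta^2)$ for $1\le j\le3$, is
$\kappa/\sqrt{24}+o(\delta^2)$ for $j=4$, and is $o(\delta^2)$ for $j\ge5$. At
both points $\mathcal E_n=O(n^{-2})=o(\sqrt n\,\delta^2)$. By \eqref{grad},
\[
0\le\ell_n(\hat\vartheta)-\ell_n(\vartheta^*)
=\sqrt n\,\delta^2\Big\{\frac{\Delta(z)V_4}{\sqrt{24}}+o(1)\Big\}.
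\]
Thus $\Delta(z)\to0$. By Proposition~\ref{signs}, $z\to+\infty$. So
$\zeta\to0$ and $\delta\sim\gamma\sim\sqrt{6/n}\,V_3$.

\emph{Step 5: deciding whether $z$ is finite.}
We differentiate at $\hat\vartheta$ in the direction
\[
\dot\zeta=1,\qquad\dot\delta=-\tfrac12\lambda_2\delta,\qquad
\dot s=-(\lambda_1+\tfrac12\lambda_2)s,\qquad\dot m=-\lambda_0s/\delta,
\]
where $\lambda_0,\lambda_1,\lambda_2$ are to be chosen. At fixed $x$ we have
$\dot y=\lambda_0+\lambda_1y$. Up to a term constant in $x$,
\[
-\delta^2\dot\Pi=\partial_\zeta K_{13}+\lambda_2K_{13}
+(\lambda_0+\lambda_1y)K_{13}'
+\delta^2\big\{\dot\xi y+\tfrac12\dot\eta y^2
+(\lambda_0+\lambda_1y)(\xi+\eta y)\big\}.
\]
Let $b_j$ be the coefficient of $y^j/j!$ in this polynomial. Reading $k_{14}$
as zero, we have
\begin{align*}
b_1&=\lambda_0+\delta^2(\dot\xi+\lambda_0\eta+\lambda_1\xi),\\
b_2&=\lambda_2+2\lambda_1+\lambda_0k_3+\delta^2(\dot\eta+2\lambda_1\eta),\\
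b_j&=\dot k_j+(\lambda_2+j\lambda_1)k_j+\lambda_0k_{j+1}\qquad(3\le j\le13).
\end{align*}
Since $k_3\to-1$ and $\delta\to0$, the linear system $b_1=b_2=b_3=0$ is
nonsingular. We take its solution, which satisfies
\[
\lambda_0=O(\delta^2),\qquad\lambda_1=-\dot k_3/k_3+O(\delta^2),\qquad
\lambda_2=-2\lambda_1+O(\delta^2).
\]
The chosen direction is therefore bounded, and
$b_j=k_3^{j-2}\,\partial_\zeta(k_j/k_3^{j-2})+O(\delta^2)$ for $j\ge4$. By
\eqref{infty},
\[
k_4/k_3^2=1-6\zeta^2+O(\zeta^3),\qquad k_5/k_3^3=1-\zeta+O(\zeta^2).
\]
These functions are smooth in $\zeta$, so the expansions can be
differentiated. We get $b_4=-12\zeta+O(\zeta^2+\delta^2)$,
$b_5=1+O(\zeta+\delta^2)$, and $b_j=O(1)$ for $j\ge6$. Apart from the constant
term, and coefficient by coefficient,
\[
\dot\Pi=\frac{\delta^2\zeta}2\,x^4-\frac{\delta^3}{120}\,x^5
+o\big(\delta^2(\zeta+\delta)\big).
\]
The contribution of $\mathcal E_n$ to the derivative is
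$O(n^{-3/2})=o(\sqrt n\,\delta^3)$. Thus \eqref{grad} gives
\begin{equation}\label{deriv}
\dot\ell_n=\sqrt n\,\delta^2
\Big\{\sqrt6\,V_4\,\zeta-\frac{V_5}{\sqrt{120}}\,\delta+o(\zeta+\delta)\Big\}.
\end{equation}

The only constraint that can be active at $\hat\vartheta$ is $\zeta\ge0$. So
$\dot\ell_n=0$ if $\zeta>0$, and $\dot\ell_n\le0$ if $\zeta=0$. If $V_5>0$,
then \eqref{deriv} is negative. Hence every maximizer has $\zeta=0$, which
proves (IV). If $V_5<0$, then \eqref{deriv} would be positive at $\zeta=0$.
Hence $\zeta>0$, and
\[
\zeta\sim\frac{\delta V_5}{\sqrt{720}\,V_4}\sim\frac{V_3V_5}{\sqrt{120n}\,V_4}.
\]
By \eqref{coords}, $\hat\beta\sim\delta^{-2}$,
$\log\hat\alpha\sim1/(2\zeta)$ and $\hat\mu\sim-1/(\zeta\delta)$. This proves
(III).

\emph{Step 6: probabilities.}
Each event is defined by a nonempty open set with a null boundary. It has
positive limiting probability because the Gaussian limit is nonsingular. In
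that limit, $(U_3,V_3)$ and $(U_4,V_4)$ are independent by parity, and each
pair is exchangeable. A change of sign of the second pair, followed by an
interchange of the $U$'s with the $V$'s, gives
\[
\Pr(V_3^2+V_4^2>U_3^2+U_4^2,\ V_4>0)
=\tfrac12\Pr(V_3^2+V_4^2>U_3^2+U_4^2)=\tfrac14 .\qedhere
\]
\end{proof}

\subsection{Probability of Failure}

In the Gaussian limit, cases (III) and (IV) together have probability
$\frac12\Pr(V_3^2-U_3^2>U_4^2)$. Let
$\varsigma=\{1-(\int e_3h_3\phi)^2\}^{1/2}$. The variables $V_3-U_3$ and
$V_3+U_3$ are independent. In polar coordinates, their product has the law of
$\varsigma Q\sin\varphi$, where $Q$ is $\chi^2_2$ and $\varphi$ is an
independent uniform angle. Since $\Pr(cQ>U_4^2)=\sqrt{c/(1+c)}$ for $c>0$, we
obtain the following formula.

\begin{proposition}
For a normal sample, the probability that the MLE either does not exist or
differs from $\tilde\theta_n$ tends to
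\[
\frac14+\frac1{4\pi}\int_0^\pi
\sqrt{\frac{\varsigma\sin\varphi}{1+\varsigma\sin\varphi}}\ \dd\varphi .
\]
\end{proposition}

A rough quadrature, on which no proof depends, gives $\varsigma\approx0.05$ and
a probability of about $0.29$. By mutual contiguity, all four cases keep
probabilities bounded away from zero under parameters within $O(n^{-1/2})$ of
$\theta_0$. The failure concerns the parameters only: the fitted density is
consistent by Proposition~\ref{hellinger}. All these statements are asymptotic.
Since $(\pi-3)/\sqrt{24}\approx0.029$, case (II) separates from case (I) only
in large samples.

\section{Likelihood Ratio Test}

The likelihood ratio statistic for normality within the BN family is
\[
\Lambda_n=2\Big\{\sup_\Theta\ell_n-\sup_{\mu,\sigma}\ell_n(1,1,\mu,\sigma)\Big\}.
\]
Counting parameters suggests a $\chi^2_2$ limit.

\begin{theorem}\label{lrt}
For a normal sample, $\Lambda_n=\max(S_n,T_n)+o_P(1)$. For every $x>0$,
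\[
\lim_{n\to\infty}\Pr(\Lambda_n>x)>\Pr(\chi^2_2>x).
\]
\end{theorem}

\begin{proof}
Within the normal submodel, the maximum of $2\{\ell_n-\ell_n(\theta_0)\}$ is
$V_1^2+V_2^2+o_P(1)$. Subtracting this from \eqref{near} and \eqref{far} gives
the first claim. The statistic $S_n$ is asymptotically $\chi^2_2$, and the
event $S_n<x<T_n$ has positive limiting probability.
\end{proof}

So the test with $\chi^2_2$ critical values asymptotically exceeds every
nominal level. By equivariance, the null law of $\Lambda_n$ depends only on
$n$, and correct critical values can be simulated.

\section{Restricted Estimation}

Fixed bounds on the shape parameters would exclude part of the model. We
therefore take constants $M_n\to\infty$ and maximize $\ell_n$ over
$\Theta_n=\{\theta\in\Theta:\min(\alpha,\beta)\le M_n\}$. The larger shape
parameter, the location and the scale remain free.

\begin{theorem}
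Consider the BN model. If $M_n=o(\sqrt n)$, then for every
$\theta_0\in\Theta$ the maximizer over $\Theta_n$ exists and equals
$\tilde\theta_n$ with probability tending to one. It is then consistent and
asymptotically efficient, and the corresponding likelihood ratio statistic for
normality has a $\chi^2_2$ null limit. If $\limsup M_n/\sqrt n>0$, the
restricted estimator is inconsistent at the normal distribution.
\end{theorem}

\begin{proof}
Let $M_n=o(\sqrt n)$. For non-normal $\theta_0$, the claim follows from
Theorem~\ref{efficient}. For a normal sample, \eqref{compare} and \eqref{rate}
show that
\[
\frac1{\min(\alpha,\beta)}<\delta^2=O_P(n^{-1/2})
\]
uniformly on $\mathcal N_n\cap\Omega_n$. With probability tending to one, this
set therefore misses $\Theta_n$, and \eqref{local} gives
$\mathcal N_n\cap\Theta_n\subset\mathcal B$. The conclusions follow from
\eqref{cramer} and \eqref{near}.

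Conversely, let $M_n\ge c\sqrt n$ along a subsequence. The event
$\{T_n>S_n,\ V_4>1/c\}$ has positive limiting probability. On this event, apart
from a set of probability tending to zero, case (II) of Theorem~\ref{main}
places every unrestricted MLE in $\Theta_n$. The restricted maximizers are then
these same points, whose shape parameters diverge.
\end{proof}

\end{document}
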